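# On the Storage Capacity of Distributed Quantum Architectures: A Little's Law for Logical Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum network node must protect the qubits it stores, but its processor attends to them one at a time and is unavailable during some network operations. Vardoyan, Skrzypczyk and Wehner asked whether such a node gains more from a dedicated network device or from a longer memory lifetime $T$, and they gave an answer for unprotected qubits. We study nodes that may use any error-correcting code and any adaptive schedule. We assume noiseless gates, free classical processing, and ideal initial encoding and final decoding, and we let $T$ grow with all rates fixed.

Our main result is a version of Little's law. Under dephasing or amplitude damping, a node with enough memory cells and $a$ memory accesses per unit time sustains $(1+o(1))\,aT\max_s sQ(s)$ logical qubits, where $Q(s)$ is the quantum capacity of a wait of length $sT$. Below this threshold, a processor of constant size preserves the data for a time exponential in $T$. Above it, the long-run fidelity tends to zero for every processor of size $o(T)$. Two-way classical communication with a remote node does not raise the threshold.

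We also find the exponent of the longest possible storage time when network operations cannot be paused and gates are fast. This result covers every Markovian qubit noise whose capacity vanishes in finite time. Together, the results give exact asymptotic exchange rates between memory lifetime and a second device.

## 1 Introduction

Distributed quantum applications need nodes that can hold quantum data while they generate entanglement with other nodes. The two tasks compete. Stored qubits decohere continuously, and present hardware cannot operate on them while it is busy with the network.

Vardoyan, Skrzypczyk and Wehner [1] modeled this conflict for two designs. In the *single-device* (SD) architecture, the processor also generates entanglement and is blocked while it does so. In the *double-device* (DD) architecture, a separate device generates entanglement, and the processor is blocked only while the result is moved into it. They asked how much longer the SD memory lifetime must be to make up for the missing device. Their measure was the average fidelity of an unprotected qubit that waits for a gate.

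A node that corrects errors faces a different problem. Each visit of the processor to the memory can remove noise, so processor time is what keeps the data alive. We then want to know how many logical qubits the node can sustain, and for how long.

There is a natural guess. Suppose that the processor makes $a$ accesses per unit time and returns to each memory cell after time $sT$. By Little's law [2], it serves $asT$ cells. Each cell can carry $Q(s)$ logical qubits across its wait, where $Q(s)$ is the quantum capacity of the accumulated noise. The best period gives

$$K=aT\,\max_{s}\,sQ(s)\tag{1}$$

logical qubits.

Neither direction of (1) is immediate. A small processor cannot decode a long capacity-achieving code, and the errors of short codes accumulate. In the other direction, a scheduler can use measurement outcomes to decide which qubit to rescue next. The noise then depends on the decoder's own actions, which the usual converse theorems do not allow.

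Our contributions are the following. All of them concern the model of Section 3, which has noiseless gates, in the limit $T\to\infty$.

□ We prove (1) for dephasing and amplitude damping, with a strong converse, and we find the exact tradeoff when cells are scarce (Theorem 1). Under dephasing, each logical qubit costs about seven accesses per memory lifetime. For the other noise models of [1] we obtain upper and lower bounds.

□ We give a formula that turns waiting times into a bound on the surviving quantum information, even when the waiting times depend on measurement outcomes (Lemma 2). It does not depend on the architecture.

□ We show that, under dephasing and amplitude damping, two-way classical communication does not increase the entanglement that a node can hold in the long run (Theorem 2). We also bound the gain from a supply of fresh pairs.

□ We find the exponent of the longest storage time when network operations cannot be paused and gates are fast (Theorem 3). It is finite for every noise whose capacity vanishes in finite time.

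The value of a second device turns out to depend strongly on the task. For the long-distance parameters of [1], it is asymptotically worth a factor of 4900 in memory lifetime for unprotected gates. The factor is 70 for the longest storage time and 1.11 for the number of logical qubits.

Section 2 reviews earlier work and background, and Section 3 describes the model. Section 4 treats waiting times, and Section 5 converts them into bounds on quantum information. Section 6 states the main theorems and compares the architectures. Section 7 gives numerical values, and Section 8 concludes. The theorems are proved in the appendices.

## 2 Background and Related Work

### 2.1 Related Work

Aharonov and Ben-Or [4] showed that a sequential quantum computer with a fixed rate of collapse faults can be simulated classically. At the other extreme, Müller-Hermes, Reeb and Wolf [5] showed that unlimited intermediate operations give a noisy memory the capacity of a perfect one. Fawzi, Müller-Hermes and Shayeghi [6] bounded the space overhead and storage time of circuits with unrestricted parallelism.

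The closest work to ours is that of Narayanan, Bagewadi and Chatterjee [7]. They prove lower bounds on the overhead under limited parallelism, in a model where error locations are known and one gate repairs one error. They give no matching protocol. Nayak, Chitambar and Varshney [8] bound the storage capacity of memories built from faulty components. We know of no earlier exact capacity for a quantum memory with a limited rate of operations.

Designs in which a small processor refreshes a large memory appear in [10, 11], and Luby [12] studies a classical analogue. The queue-channels of [9] have noise that depends on waiting time. There the information is classical, it passes through the queue once, and the decoder does not control the waits.

Our proofs build on several known ideas:

- The counting identity of Section 4 is Brumelle's form of Little's law [3].
- Splitting the output of a degradable channel goes back to Devetak and Shor [13], and comparing it with a zero-capacity channel to Morgan and Winter [14].
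- Replacing one channel at a time follows Leung and Smith [15].
- Our use of squashed entanglement draws on its monogamy [18] and on [19]. It is applied to noisy memories in [20].
- Our protocol uses quantum Tanner codes [21] and their single-shot decoder [22].

A strong converse for independent uses of a degradable channel was recently proved in [16]. It does not cover adaptively chosen noise, and we use a different argument.

### 2.2 Quantum background

**Entropies.** Entropies are in bits, and $h$ is the binary entropy. We write $S(\cdot|\cdot)$ for conditional entropy, $I(R;B|Z)$ for conditional mutual information, and $I(R\rangle B)=-S(R|B)$ for coherent information. An *instrument* is a quantum operation with a classical outcome, here always from a finite set.

We use strong subadditivity in the two forms

$$S(G|BY)\le S(G|B),\qquad S(G|B)+S(G|E)\ge0.\tag{2}$$

Adjoining a qubit to $B$ increases $I(R\rangle B)$ and $I(R;B|Z)$ by at most 2. On average over its outcome, an instrument on $B$ increases neither quantity, and an instrument on $R$ does not increase the second.

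The squashed entanglement [17] is $E_{sq}(R;B)=\frac12\inf I(R;B|Z)$, where the infimum is over all extensions of the state to a system $Z$. It is at least the distillable entanglement and at most the number of qubits in $B$. It is additive on product states and does not increase on average under local operations and classical communication.

**Channels.** Every channel $\mathcal N$ has a dilation, which is an isometry from its input to its output and an environment. For an input state $\sigma$, let $I_c(\sigma,\mathcal N)$ be the output entropy minus the environment entropy. A channel is *antidegradable* if it can be simulated by processing its environment.

At any rate below the quantum capacity, there are block codes whose error is exponentially small in the block length [23]. If the capacity is zero, no output of a tensor power of the channel has positive coherent information.

**Noise.** Memory noise is a continuous semigroup $(\mathcal N_s)_{s\ge0}$ of qubit channels. A qubit that waits for time $sT$ undergoes $\mathcal N_s$. We write $Q(s)$ for the quantum capacity of $\mathcal N_s$, which is nonincreasing in $s$. The four models of [1] are the following.

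- *Dephasing* multiplies off-diagonal entries by $e^{-s}$. Here $Q(s)=1-h\big((1-e^{-s})/2\big)$ [13].
- *Amplitude damping* sends $|1\rangle$ to $|0\rangle$ with probability $1-e^{-s}$. Here $Q(s)=\max_p\big[h(e^{-s}p)-h((1-e^{-s})p)\big]$, which vanishes for $s\ge\ln2$ [24].
- *Depolarizing noise* replaces the qubit by the maximally mixed state with probability $1-e^{-s}$.
- *Composite noise* combines damping and dephasing, which commute. It has relaxation time $T_1$ and coherence time $T_2$. We take $T=T_2$ and fix $T_1/T_2$.

## 3 Modeling the Architectures

**Network requests.** We keep the queue of [1], started empty. Requests arrive as a Poisson process of rate $\lambda_e$ and are served in order. Each has three independent exponential stages: entanglement generation at rate $\mu_e$, waiting for a move request at rate $\lambda_m$, and the move at rate $\mu_m$. We assume the stability condition

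$$\lambda_e\left(\frac1{\mu_e}+\frac1{\lambda_m}+\frac1{\mu_m}\right)<1.\tag{3}$$

The first and third stages *block* the SD processor. Only the third blocks the DD processor. With superscripts $(1)$ for SD and $(2)$ for DD, the long-run blocked fractions are

$$\rho^{(1)}=\frac{\lambda_e}{\mu_e}+\frac{\lambda_e}{\mu_m^{(1)}},\qquad \rho^{(2)}=\frac{\lambda_e}{\mu_m^{(2)}}.$$

We omit the superscript in statements about both architectures.

**Memory and processor.** The node has $n$ one-qubit *cells* and a *workspace* of $m$ qubits. All of these decohere independently according to $\mathcal N$. The communication qubit is separate. Classical memory and computation are free.

An *access* is an arbitrary noiseless instrument on the workspace and one cell. It requires $1/\mu_c$ units of unblocked time, may be interrupted and resumed, and takes effect when it completes. Accesses run one at a time, and there are no other operations. We define the *access rate* as

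$$a=(1-\rho)\mu_c .$$

**Protocols.** A protocol chooses the time, cell and instrument of each access from the classical *history* so far. It may postpone the stages of a request. Except in Theorem 3, it may also pause them. The *priority rule* is the schedule that never delays a stage and makes accesses whenever the processor is unblocked.

At time $0$, an ideal encoder writes $K$ qubits into the node. These are maximally entangled with a reference system $R$. At time $H$, an ideal decoder acts on the node and its history. We write $F$ for the expected fidelity of the result with the maximally entangled state $\Phi$. Except in Theorem 2, the pairs produced by network requests are consumed by an application and take no part in storage.

We let $T\to\infty$ with all rates fixed, and we let $H\to\infty$ with $T$. A sequence of protocols *keeps up* if the number of requests completed by time $H$, divided by $H$, tends to $\lambda_e$ in probability.

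When proving upper bounds, we condition on all arrival times, stage lengths and random seeds, and average over them at the end. After this conditioning, a protocol is a finite decision tree.

## 4 Waiting Times and Access Rates

We first determine how many accesses the queue leaves to the processor.

**Lemma 1.**

*(a) If a sequence of protocols keeps up, then for every $\delta>0$ it makes at most $(a+\delta)H$ accesses, with probability tending to 1.*

*(b) Let $s>0$ and $a'<a$, and use the priority rule. There is $\gamma>0$ such that, for large $T$, every interval of length $sT$ in $[0,H]$ contains at least $a'sT$ accesses, except with probability $(H+1)e^{-\gamma T}$.*

*Proof.* (a) The blocking stages of one request have mean total length $\rho/\lambda_e$. By the law of large numbers, the completed requests block the processor for time $(\rho+o(1))H$, in probability.

(b) Consider an interval of length $t$. Its blocked time is at most the workload at its start plus the blocking work that arrives during it. The first term is stochastically dominated by the stationary $M/G/1$ workload. By (3), this has an exponential tail [25]. The second term is compound Poisson, with mean $\rho t$ and a finite exponential moment.

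By Chernoff's bound, for each $\delta>0$ the blocked time therefore exceeds $(\rho+\delta)t$ with probability exponentially small in $t$. Take $t=sT-1$, and take a union bound over integer starting times. An interval with unblocked time $u$ contains at least $\mu_cu-1$ accesses, so a small $\delta$ gives the claim. ∎

Now fix a time interval of length $\ell T$ that contains $N$ accesses. Cut the timeline of each cell at its accesses. We call the pieces *waits* and measure their lengths in units of $T$. There are at most $N+n$ waits, and their total length is $n\ell$.

Let $W_j(u)$ be the length of the wait of cell $j$ that covers time $u$. Suppose that a function $f$ satisfies $sf(s)\le\alpha+\beta s$ for all $s\ge0$, where $\alpha,\beta\ge0$. Then, on every sample path,

$$\frac1{\ell T}\int\sum_{j=1}^n f(W_j(u))\,du=\frac1\ell\sum_{\text{waits}}Wf(W)\le\frac{\alpha(N+n)}{\ell}+\beta n.\tag{4}$$

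For a bounded function $f\ge0$ and for $\nu>0$, define

$$C_f(a,\nu)=\sup\big\{a\,\mathbb E[Wf(W)]\ :\ a\,\mathbb E[W]\le\nu\big\},\qquad c_f=\sup_s sf(s).\tag{5}$$

Here $W$ ranges over nonnegative random variables with finitely many values. The constraint is Little's law for a memory of $\nu T$ cells. If $c_f$ is attained at $s^*$ and $\nu\ge as^*$, then $C_f(a,\nu)=ac_f$.

The function $x\mapsto C_f(1,x)$ is finite, concave, nondecreasing and nonnegative, and it lies between $xf(x)$ and $c_f$. Its supporting line at $x=\nu/a$ gives $\alpha\in[0,c_f]$ and $\beta\ge0$ such that

$$sf(s)\le\alpha+\beta s\ \text{ for all }s\ge0,\qquad \alpha a+\beta\nu=C_f(a,\nu).\tag{6}$$

## 5 Formulas for bounding quantum information

A *reference channel* for the noise is an antidegradable channel $\mathcal M$ that is comparable with every $\mathcal N_s$. That is, for each $s$ there is a channel $\mathcal D$ with $\mathcal N_s=\mathcal D\circ\mathcal M$ or $\mathcal M=\mathcal D\circ\mathcal N_s$. In the first case we set $q(s)=0$. Otherwise we set

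$$q(s)=\max_\sigma\big[I_c(\sigma,\mathcal N_s)-I_c(\sigma,\mathcal M)\big]\in[0,2].\tag{7}$$

Any antidegradable member of the semigroup is a reference channel. For amplitude damping we take $\mathcal M=\mathcal N_{\ln2}$, and for dephasing we take complete dephasing. In both cases the output and the environment of $\mathcal M$ are symmetric, so $I_c(\sigma,\mathcal M)=0$ for all $\sigma$. The capacity of these channels is $\max_\sigma I_c(\sigma,\mathcal N_s)$ [13, 24]. Hence

$$q=Q\quad\text{for dephasing and amplitude damping.}\tag{8}$$

Consider the following *readout*. A system $R$, an $m$-qubit register $X$ and cells $A_1,\dots,A_n$ start in an arbitrary state $\omega$. A reader holds $X$, which may grow without limit. The reader alternates between two actions:

- applying an instrument to $X$;
- naming an unread cell $j$ and a wait $W_j\ge0$, after which $\mathcal N_{W_j}(A_j)$ is added to $X$.

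All choices may depend on earlier outcomes. The readout ends after finitely many steps, with all cells read. Let $\omega'$ be the final state conditioned on the outcomes.

**Lemma 2.** *Suppose that the noise has a reference channel.*

*(a) Every readout satisfies*

$$\mathbb E\,I(R\rangle X)_{\omega'}\le 2m+\mathbb E\sum_j q(W_j).$$

*(b) Suppose also that the holder of $R$ may apply instruments, and that all outcomes are public. Suppose that the two parties receive a random number $P$ of fresh two-qubit states during the readout, one qubit each. Then*

$$\mathbb E\,E_{sq}(R;X)_{\omega'}\le\tfrac12E_{sq}(R;XA_1\cdots A_n)_\omega+m+\mathbb E P+\tfrac12\,\mathbb E\sum_jq(W_j).$$

The lemma, and every upper bound derived from it, holds with the same $q$ for any noise of the form $\mathcal D_s\circ\mathcal N_s$. This is because the reader could apply $\mathcal D_s$. In particular, composite noise is covered through its dephasing part.

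### 5.1 Derivation

The idea is to credit the reader in advance with the output of $\mathcal M$ on every unread cell. This credit carries no positive coherent information, and it does not depend on the waits chosen later.

**One cell.** Suppose that $\mathcal M=\mathcal D\circ\mathcal N_s$. Dilating both $\mathcal N_s$ and $\mathcal D$ gives an isometry $A\to BGE$. The channel $\mathcal N_s$ has output $BG$, up to an isometry, and environment $E$. The channel $\mathcal M$ has output $B$ and environment $GE$.

Take any state on $RYA$, and let $\sigma$ be its marginal on $A$. By (2),

$$I(R;G|YB)=S(G|YB)-S(G|RYB)\le S(G|B)+S(G|E).$$

The right side equals $[S(BG)-S(E)]-[S(B)-S(GE)]$, which is $I_c(\sigma,\mathcal N_s)-I_c(\sigma,\mathcal M)$. The same argument applies with $B$ and $E$ exchanged. Thus, whenever $q(s)$ is given by (7),

$$I(R;G|YB)\le q(s),\qquad I(R;G|YE)\le q(s).\tag{9}$$

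**Part (a).** Let $U$ be the set of unread cells. For bookkeeping only, pass each of them through a dilation of $\mathcal M$, and call the outputs $B_U$ and the environments $\hat E_U$. This commutes with the reader's instruments. We follow the quantity $I(R\rangle XB_U)$, conditioned on the outcomes so far.

Initially, antidegradability gives $I(R\rangle B_U)\le I(R\rangle\hat E_U)$. By (2), the sum of these two quantities is at most zero. Hence $I(R\rangle B_U)\le0$, and $I(R\rangle XB_U)\le2m$.

Instruments do not increase the quantity on average. Suppose next that cell $j$ is read with wait $s$. If $\mathcal N_s=\mathcal D\circ\mathcal M$, the quantity does not increase. Otherwise it increases by $I(R;G_j|XB_U)$, which is at most $q(s)$ by (9). At the end $U$ is empty, and (a) follows.

**Part (b).** Fix an extension of $\omega$ to a system $Z$. We follow

$$\Psi=I(R;XB_U|Z)+I(R;XB_U|Z'\hat E_U),$$

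where $Z'$ consists of $Z$ and some environments of cells already read. Initially $Z'=Z$. Removing $X$, using antidegradability and applying the chain rule gives

$$\Psi\le4m+I(R;\hat E_U|Z)+I(R;B_U|Z\hat E_U)=4m+I(R;A_1\cdots A_n|Z).$$

This is at most $4m+I(R;XA_1\cdots A_n|Z)$.

Instruments of either party do not increase $\Psi$ on average. A fresh pair increases it by at most 4. When cell $j$ is read with wait $s$, there are two cases.

- If $\mathcal N_s=\mathcal D\circ\mathcal M$, we move $\hat E_j$ into $Z'$. Neither term increases.
- Otherwise we identify $\hat E_j$ with $G_jE_j$. We give $G_j$ to the reader and move $E_j$ into $Z'$. By the chain rule, the two terms increase by $I(R;G_j|ZXB_U)$ and $I(R;G_j|Z'\hat E_{U\setminus j}E_j)$, with $Z'$ as it was before the step. By (9), each increase is at most $q(s)$.

At the end, each term of $\Psi$ is at least $2E_{sq}(R;X)_{\omega'}$. Dividing by 4 and taking the infimum over $Z$ proves (b). ∎

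### 5.2 Application to our problem

We also consider an *assisted* node. Here $R$ is a remote node with a noiseless memory of any finite size. It may apply finitely many instruments, and all outcomes are public. When a request completes, the nodes may keep the new pair, whose local half then replaces a workspace qubit.

**Lemma 3.** *Let $\alpha,\beta\ge0$ satisfy $sq(s)\le\alpha+\beta s$ for all $s$. Run a protocol over an interval of length $\ell T$, starting from any history and any joint state of $R$ and the node. Let $N$ be the number of accesses in the interval, and put*

$$\Gamma=\frac{\alpha(\mathbb EN+n)}{\ell}+\beta n.$$

*(a) Without assistance, the final state satisfies $\mathbb E\,I(R\rangle\mathrm{node})\le2m+\Gamma$.*

*(b) With assistance, let $P$ be the number of pairs kept. Then*

$$\mathbb E\,E_{sq}^{\mathrm{final}}\le\tfrac12E_{sq}^{\mathrm{initial}}+m+\mathbb EP+\tfrac12\Gamma .$$

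*Proof.* Fix a time $u$ in the interval at which no history has an access. This excludes finitely many times.

Noise on a cell commutes with every operation that does not touch that cell. We may therefore postpone all the noise of the wait covering $u$ to the end of that wait. This changes neither the probability of any history nor its final state.

After time $u$, the modified process is a readout. The register $X$ starts as the workspace. Cell $j$ is read, with wait $W_j(u)$, at its next access or at the end of the interval. The reader simulates all other noise and operations within $X$.

Apply Lemma 2(a) to each history up to time $u$, and take expectations. Then average over $u$ and use (4). This proves (a).

For (b), the modified process before time $u$ consists of local operations, classical communication and fresh pairs. Its expected squashed entanglement at time $u$ is therefore at most the initial value plus the expected number of pairs kept so far. Apply Lemma 2(b) and average as before. ∎

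## 6 Analytical Evaluation

We can now state the main result. It applies to both architectures, each with its own access rate $a$.

**Theorem 1 (Little's law for logical qubits).** *Fix $\nu,\kappa>0$, and let $n=\lfloor\nu T\rfloor$ and $K=\lceil\kappa T\rceil$.*

*(a) Suppose that $\kappa<C_Q(a,\nu)$. There are constants $m$ and $\gamma>0$ such that, for large $T$ and every $H\le e^{\gamma T}$, some protocol obeying the priority rule has $F\ge1-e^{-\gamma T}$.*

*(b) Suppose that the noise has a reference channel and that $\kappa>C_q(a,\nu)$. If $m=o(T)$ and $H/T\to\infty$, then $F\to0$ for every sequence of protocols that keeps up. If $\kappa>ac_q$, the same holds for any number $n$ of cells, provided that $H/(T+n)\to\infty$.*

*In particular, for dephasing and amplitude damping the threshold is exactly*

$$\kappa^*=\sup\big\{a\,\mathbb E[WQ(W)]\ :\ a\,\mathbb E[W]\le\nu\big\}.$$

The proof is in Appendix C. The transition at $\kappa^*$ is abrupt: the possible storage time falls from exponential in $T$ to linear in $T$. The accesses of the protocol in (a) do not depend on measurement outcomes, so adaptivity gains nothing at first order for these two noise models.

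In a network, stored qubits are often halves of entangled pairs, and the two nodes can purify them interactively. One might expect this to help. With two-way classical communication, amplitude damping has positive capacity for every $s$ [26], although $Q(s)=0$ for $s\ge\ln2$. The next theorem shows that this advantage does not persist.

**Theorem 2.** *Suppose that the noise has a reference channel with $c_q<\infty$. Let $n=\lfloor\nu T\rfloor$, $m=o(T)$ and $H/T\to\infty$. Consider assisted protocols that start in any state, keep up, and keep at most $\lambda H$ fresh pairs in expectation. Let $\mathcal E(t)$ be the expected squashed entanglement between the nodes at time $t$, given the history. Then*

$$\limsup_{T\to\infty}\ \frac1{TH}\int_0^H\mathcal E(t)\,dt\ \le\ C_q(a,\nu)+\sqrt{8c_q\nu\lambda}.$$

The proof is in Appendix D. For dephasing and amplitude damping with $\lambda=0$, the bound is $\kappa^*$. Theorem 1(a) approaches this value with no communication at all. Even if every generated pair is kept, the relative gain is $O(\sqrt{\lambda_e/a})$ for fixed $\nu/a$.

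So far, the network has entered only through the mean blocked fraction $\rho$. The longest storage time depends instead on the tail of the blocking time. Let $\mu_b$ be the smallest rate of a blocking stage, so that

$$\mu_b^{(1)}=\min\{\mu_e,\mu_m^{(1)}\},\qquad \mu_b^{(2)}=\mu_m^{(2)}.$$

Let $s_0=\sup\{s:Q(s)>0\}$. It equals $\ln2$ for amplitude damping, is finite for depolarizing and composite noise, and is infinite for dephasing.

**Theorem 3.** *Consider any noise semigroup, and suppose that stages cannot be paused. Let $H=e^{\theta\mu_bT}$ with $\theta>0$.*

*(a) If $\theta>s_0$ and $K\to\infty$, then $F\to0$ for every sequence of protocols that keeps up, whatever $n$, $m$ and $\mu_c$ are.*

*(b) If $\theta<s_0$, then for every $\kappa>0$ there are $\nu$, $m$ and $\mu_0$ with the following property. For $\mu_c\ge\mu_0$, some sequence of protocols keeps up and stores $\lceil\kappa T\rceil$ qubits in $\lfloor\nu T\rfloor$ cells with $F\to1$.*

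The proof is in Appendix E.

We now return to the question of [1]. Give both architectures the same type of noise and the same $\mu_c$. Define the *exchange rate* as the ratio $T^{(1)}/T^{(2)}$ at which they perform equally to leading order, for long lifetimes.

- **Unprotected gates.** In the formulas of [1], the average gate infidelity is asymptotically proportional to $T^{-1}\sum\mu^{-2}$, summed over the rates of the blocking stages. The exchange rate is $(\mu_m^{(2)}/\mu_e)^2+(\mu_m^{(2)}/\mu_m^{(1)})^2$.
- **Longest storage time.** Suppose that $s_0<\infty$, that stages cannot be paused, and that gates are arbitrarily fast. By Theorem 3, the logarithm of the storage time is $s_0\mu_bT$ to leading order. The exchange rate is $\mu_b^{(2)}/\mu_b^{(1)}$.
- **Number of logical qubits.** Consider dephasing or amplitude damping, with enough cells. By Theorem 1, the number is $c_Q(1-\rho)\mu_cT$ to leading order. The exchange rate is $(1-\rho^{(2)})/(1-\rho^{(1)})$.

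## 7 Numerical Observations

**Cost of a logical qubit.** With enough cells, the threshold for $K/(aT)$ lies between $c_Q$ and $c_q$. The table gives numerical evaluations of these bounds.

| Noise | Lower bound | Upper bound | Refresh period used |
|---|---|---|---|
| Dephasing | 0.143 | 0.143 | $0.46\,T$ |
| Amplitude damping | 0.120 | 0.120 | $0.30\,T$ |
| Composite, $T_1=1000\,T_2$ | 0.141 | 0.143 | $0.46\,T$ |
| Depolarizing | 0.053 | 0.086 | $0.13\,T$ |

The last two lower bounds use Pauli twirling and the hashing rate [27]. For depolarizing noise, the reference channel is $\mathcal N_{\ln(3/2)}$, which is antidegradable [28]. The maximum in (7) is then attained at the maximally mixed state, because $S(G|B)+S(G|E)$ is concave and unitarily invariant in $\sigma$.

**Value of a second device.** We use the rates of [1], namely $\mu_m^{(1)}=1667$, $\mu_m^{(2)}=700$ and $\lambda_m=1000$ per second. The exchange rates are as follows.

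| Regime | Unprotected gates | Storage time | Logical qubits |
|---|---|---|---|
| $\mu_e=10,\ \lambda_e=1$ | 4900 | 70 | 1.11 |
| $\mu_e=500,\ \lambda_e=50$ | 2.14 | 1.40 | 1.07 |

These are limiting values, and they require $\mu_eT\gg1$. In the first regime, the millisecond coherence times used in the gate fidelity simulations of [1] are far too short for them to apply.

**Summary of findings.** When the network load is light and memories are long-lived, a second device adds little to the number of logical qubits. Its main benefit is to remove the rare long blocking periods that end a storage run. The optimal memory is also refreshed rather seldom. Under dephasing, each cell waits for almost half a lifetime and accumulates a phase error probability of about 18%.

## 8 Conclusion

We determined how many logical qubits a node with a sequential processor can sustain under dephasing and amplitude damping, in the limit of long memory lifetimes. The answer is Little's law with each cell weighted by the quantum capacity of its wait. Neither adaptive scheduling nor two-way classical communication improves on it.

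Several questions remain open. For depolarizing and composite noise, where $Q$ itself is unknown, our bounds do not meet. Our protocol needs noiseless gates and a workspace that is constant but possibly large, and we do not charge for the complexity of operations inside that workspace. The upper bounds also cover a one-qubit workspace, such as the electron spin of a nitrogen-vacancy center, but we have not found the best constant for that case. Finally, we assumed that cell addresses are classical, and it would be interesting to allow addresses in superposition.

## Appendix A: The Refresh Protocol

We use the following known result. Weights of Pauli errors are taken modulo stabilizers.

**Fact** ([21]; [22, Theorems 2.3 and 3.4]). *For every $\eta>0$ there are $v,g\ge1$ and $\delta_0>0$ such that, for all large $B$, there is a CSS code on $B$ qubits with the following properties.*

- *It encodes at least $(1-\eta)B$ qubits.*
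- *Each check involves at most $v$ qubits, and each qubit is in at most $v$ checks.*
- *Suppose that a Pauli error has weight at most $\delta_0B$, and that $d\le\delta_0B$ bits of its syndrome are wrong. Then the decoder's correction leaves an error of weight at most $gd$.*

The cited theorems give this for a sequence of lengths with bounded consecutive ratios, at any rate below 1. For general $B$, take copies of the longest such code of length at most $\eta B/2$ and rate at least $1-\eta/2$. Fix the remaining qubits with weight-one checks. This changes only the constants.

**Lemma 4.** *Let $s>0$ and $0<r<Q(s)$. There are $m$ and $\gamma>0$, depending only on $s$, $r$ and the noise, such that the following holds for large $J$. Suppose that $N$ access times in $[0,H]$ are given, with at least $J$ of them in every subinterval $(t,t+sT]$. Then a protocol with $J$ cells and $m$ workspace qubits stores at least $rJ$ qubits and returns them exactly, except with probability $(N+1)e^{-\gamma J}$. The protocol does not need to know future access times.*

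*Proof.* We concatenate a short code that is refreshed often with a long code whose checks are measured rarely.

**Parameters.** Choose $r'<Q(s)$ and $\eta>0$ with $r'(1-\eta)^2>r$. Take $v,g,\delta_0$ from the Fact. Choose an integer $z$ with $z/(z+1+2v)\ge1-\eta$, and set

$$\delta=\frac{\delta_0}{gv+1},\qquad D=v(z+v)+1,\qquad \varepsilon=\frac{\delta}{2eD}.$$

Choose an *inner code* that encodes $k\ge r'b$ qubits in $b$ qubits and has entanglement fidelity at least $1-\varepsilon$ over $\mathcal N_s^{\otimes b}$. Put $m=vb$ and $B=\lfloor(1-\eta)J/b\rfloor-2z$.

Encode the data in $k$ codewords of the length-$B$ code from the Fact. For each position, encode the $k$ qubits at that position in one inner *block*. This uses $Bb\le J$ cells. It stores at least $k(1-\eta)B$ qubits, which exceeds $rJ$ for large $J$.

**Schedule.** The processor works in batches of $(z+1+2v)b$ accesses. Each batch has two parts.

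1. It refreshes the next $z$ blocks in cyclic order. It swaps the first block into the workspace, and decodes and re-encodes it there. It then exchanges that block with the second, and continues in this way. The last block goes into the cells vacated by the first. This takes $(z+1)b$ accesses.
2. It measures the next outer check, also in cyclic order. It loads the at most $v$ blocks involved and decodes them. It measures the check on each of the $k$ codewords, then re-encodes and returns the blocks. With padding, this takes $2vb$ accesses.

Each decoding, measurement and re-encoding is part of the last loading access.

Two successive refreshes of a block lie within $B/z+2$ consecutive batches. These contain at most $(B+2z)b/(1-\eta)\le J$ accesses. Call the period from an encoding of a block to its next decoding a *stay*. By the hypothesis on access times, every stay lasts at most $sT$, including the first and the last.

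**Errors.** Cells and workspace decohere alike, so during a stay of length $s'T$ each qubit of the block undergoes $\mathcal N_{s'}$. The processor applies $\mathcal N_{s-s'}$ to each of them before decoding. It also applies a fresh uniformly random Pauli operator before each encoding, and undoes it after the next decoding.

Each stay then acts as an independent Pauli channel on $k$ qubits. The probability of the identity equals the entanglement fidelity of the inner code. A stay therefore *fails*, by producing a nontrivial error, with probability at most $\varepsilon$.

A *round* is one pass through the outer checks, of which there are at most $vB$. At most $DB$ stays end in a round, even if we include the final decoding. The probability that more than $\delta B$ of them fail is at most

$$\binom{DB}{\lceil\delta B\rceil}\varepsilon^{\lceil\delta B\rceil}\le\left(\frac{eD\varepsilon}{\delta}\right)^{\lceil\delta B\rceil}\le2^{-\delta B}.$$

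**Correction.** Suppose that no round has more than $\delta B$ failures. After each round, decode the recorded syndrome of each codeword. Store the corrections classically, and interpret later syndromes relative to them.

We claim that each codeword starts every round with a residual error of weight at most $gv\delta B$. This is true initially. During a round, at most $\delta B$ new single-qubit errors occur in a codeword, so its error has weight at most $\delta_0B$ at the end. Each new error affects at most $v$ checks. The recorded syndrome therefore differs from the syndrome at the end of the round in at most $v\delta B\le\delta_0B$ bits. The Fact gives the claim for the next round.

At time $H$, the ideal decoder decodes all blocks and measures every check. The error has weight at most $\delta_0B$ and the syndrome is exact, so the error is removed. There are at most $N+1$ rounds, and $B$ grows linearly in $J$. This gives the stated probability. ∎

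## Appendix B: From Coherent Information to Fidelity

A bound on coherent information usually gives only a weak converse. However, Lemma 3 holds for *every* starting state, so we can apply it repeatedly.

Let $R$ consist of $K$ qubits, and let $x\ge0$. For a positive operator $\omega$ on $RB$, let $\Delta(\omega)$ be the positive part of $\omega-2^x\,\mathbb I_R\otimes\omega_B$. Note that $\operatorname{Tr}\Delta(\omega)\le\operatorname{Tr}\omega$, and that $\Delta$ commutes with positive scaling.

**Lemma 5.**

*(a) If $\omega$ is a state, then*

$$\operatorname{Tr}\Delta(\omega)\le\frac{K+I(R\rangle B)_\omega+1}{K+x}.$$

*(b) Let $\Lambda_1,\dots,\Lambda_L,\mathcal D$ be completely positive, trace-nonincreasing maps that do not act on $R$. Suppose that $\mathcal D$ outputs $K$ qubits. For a state $\Delta_0$, define $\Delta_i=\Delta(\Lambda_i(\Delta_{i-1}))$. Then*

$$\langle\Phi|\,\mathcal D\Lambda_L\cdots\Lambda_1(\Delta_0)\,|\Phi\rangle\le\operatorname{Tr}\mathcal D(\Delta_L)+L\,2^{x-K}.$$

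*Proof.* (a) Let $\tau=2^{-K}\mathbb I_R\otimes\omega_B$. The relative entropy of $\omega$ with respect to $\tau$ is $K+I(R\rangle B)$.

Let $\Pi$ project onto the support of $\Delta(\omega)$, and put $p=\operatorname{Tr}\Pi\omega$. Then $\operatorname{Tr}\Delta(\omega)\le p$ and $\operatorname{Tr}\Pi\tau\le2^{-K-x}p$. Measuring $\Pi$ does not increase relative entropy, so

$$K+I(R\rangle B)\ge p(K+x)+(1-p)\log_2(1-p)\ge p(K+x)-1.$$

(b) By definition, $\omega\le\Delta(\omega)+2^x\mathbb I_R\otimes\omega_B$. Induction on $i$ gives

$$\Lambda_i\cdots\Lambda_1(\Delta_0)\le\Delta_i+2^x\,\mathbb I_R\otimes\sigma_i,$$

where $\sigma_i\ge0$ and $\operatorname{Tr}\sigma_i\le i$. Apply $\mathcal D$, and use $\langle\Phi|\mathbb I_R\otimes\sigma|\Phi\rangle=2^{-K}\operatorname{Tr}\sigma$. ∎

In our applications, $B$ consists of the node and its history. All operators are then block diagonal in the history, and $\Delta$ acts on each block separately. The coherent information of such a state is the average over its blocks.

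## Appendix C: Proof of Theorem 1

**Part (a).** By (5), there are finitely many waits $s_i$ and weights $p_i>0$ such that

$$\sum_i p_i\le1,\qquad a\sum_i p_is_i\le\nu,\qquad a\sum_i p_is_iQ(s_i)>\kappa.$$

We may assume that every $s_iQ(s_i)$ is positive and that every $p_i$ is rational. Choose $a'<a$ and $0<r_i<Q(s_i)$ with $a'\sum_i p_is_ir_i>\kappa$.

Use the priority rule. Assign accesses to groups in a fixed periodic pattern, giving a fraction $p_i$ to group $i$. Give this group $J_i=\lfloor a'p_is_iT\rfloor$ cells and its own workspace. The groups use at most $n$ cells in total.

Apply Lemma 1(b) with a rate strictly between $a'$ and $a$. Except with probability $(H+1)e^{-\Omega(T)}$, every interval of length $s_iT$ contains at least $J_i$ accesses of group $i$, for every $i$. The access times are independent of the quantum noise, so we may condition on them and apply Lemma 4 to each group.

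The groups store at least $\sum_i r_iJ_i\ge K$ qubits for large $T$. There are at most $\mu_cH$ accesses, so the total failure probability is $O(H+1)\,e^{-\Omega(T)}$. A small enough $\gamma$ gives (a).

**Part (b).** Take $\alpha,\beta$ from (6) with $f=q$. For the statement with arbitrary $n$, take $\alpha=c_q$ and $\beta=0$ instead. Choose $\delta>0$ such that

$$\kappa'=\alpha(a+2\delta)+\beta\nu<\kappa,$$

and set $x=(\kappa+\kappa')T/2$.

Fix an integer $L$, and divide $[0,H]$ into $L$ equal epochs. Let $\Lambda_i$ be the evolution of the node and its history during epoch $i$. Let $y_i$ be the number of accesses in that epoch divided by its length $H/L$. For large $T$, we have $0\le y_i\le2\mu_c$.

Start epoch $i$ from any history and any state, and call the result $\omega$. Since $m=o(T)$ and $n/H\to0$, Lemma 3(a) gives

$$I(R\rangle B)_\omega\le\big(\alpha\,\mathbb Ey_i+\beta\nu+o(1)\big)T,\tag{10}$$

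uniformly in the starting point.

For a history $\xi$ at the end of the epoch, let $d(\xi)$ be the trace of its block in $\Delta(\omega)$. It is at most the probability of $\xi$. We claim that there are $\zeta>0$ and $\vartheta<1$, independent of $L$ and of the starting point, such that for large $T$

$$\sum_\xi d(\xi)\,e^{-\zeta(y_i(\xi)-a-\delta)}\le\vartheta.\tag{11}$$

There are two cases.

- Suppose that $\mathbb Ey_i\le a+2\delta$. By (10) and Lemma 5(a),
$$\sum_\xi d(\xi)\le\frac{\kappa+\kappa'}{\kappa+(\kappa+\kappa')/2}+o(1)\le p_0$$
for a constant $p_0<1$. The left side of (11) is then at most $p_0e^{\zeta(a+\delta)}$.
- Suppose that $\mathbb Ey_i>a+2\delta$. The left side is at most $\mathbb E\,e^{-\zeta(y_i-a-\delta)}$. By Hoeffding's lemma, this is at most $e^{-\zeta\delta+\zeta^2\mu_c^2/2}$.

Both bounds are below 1 for small $\zeta$, which proves the claim.

Now let $\Delta_0$ be the encoded state, and define $\Delta_i$ as in Lemma 5(b). Apply (11) to each normalized block of $\Delta_{i-1}$. Induction on $i$ shows that the blocks $\Delta_L^\xi$ of $\Delta_L$ satisfy

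$$\sum_\xi\operatorname{Tr}\Delta_L^\xi\ \exp\Big(-\zeta\sum_{i=1}^L\big(y_i(\xi)-a-\delta\big)\Big)\le\vartheta^L.$$

The exponential factor is at least 1 on histories whose total number of accesses $N$ is at most $(a+\delta)H$. Let $\mathcal D$ be the final decoder restricted to these histories. Then $\operatorname{Tr}\mathcal D(\Delta_L)\le\vartheta^L$. Applying Lemma 5(b) and averaging over the conditioned randomness gives

$$F\le\Pr[N>(a+\delta)H]+\vartheta^L+L\,2^{x-K}.$$

The first term tends to zero by Lemma 1(a). The last tends to zero because $\kappa'<\kappa$. Thus $\limsup F\le\vartheta^L$ for every $L$, which proves (b).

The final statement of the theorem follows from (a), (b) and (8). ∎

## Appendix D: Proof of Theorem 2

Take $\alpha\le c_q$ and $\beta$ from (6) with $f=q$, and fix $\ell>0$. Let $N_t$ and $P_t$ be the numbers of accesses and of kept pairs in $(t,t+\ell T]$. By Lemma 3(b),

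$$\mathcal E(t+\ell T)\le\tfrac12\mathcal E(t)+m+\mathbb EP_t+\frac{\alpha(\mathbb EN_t+n)}{2\ell}+\frac{\beta n}2.$$

Integrate this over $0\le t\le H-\ell T$. Each access and each pair is counted for a set of times $t$ of length at most $\ell T$. On the initial interval $[0,\ell T]$, use $\mathcal E(t)\le n+m$. With $N$ the total number of accesses, rearranging gives

$$\frac1{TH}\int_0^H\mathcal E(t)\,dt\le\frac{2\ell(n+m)}{H}+\frac{2m}T+2\ell\lambda+\frac{\alpha\,\mathbb EN}H+\frac{\alpha\nu}\ell+\beta\nu.$$

The first two terms tend to zero. Since $N\le\mu_cH$, Lemma 1(a) gives $\limsup\mathbb EN/H\le a$. The limit superior of the left side is therefore at most

$$C_q(a,\nu)+2\ell\lambda+\frac{c_q\nu}{\ell}.$$

Taking the infimum over $\ell$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Choose $\theta'\in(s_0,\theta)$. Call a blocking stage *long* if it lasts more than $\theta'T$. Each request independently has a long stage with probability at least $e^{-\mu_b\theta'T}$, and $He^{-\mu_b\theta'T}\to\infty$.

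Fix $L$. A protocol that keeps up completes the first $\lfloor\lambda_eH/2\rfloor$ requests with probability tending to 1. It therefore completes at least $L$ long stages by time $H$, with probability tending to 1.

Let $\Lambda_i$ be the evolution from the end of the $(i-1)$-th long stage to the end of the $i$-th, with $\Lambda_1$ starting at time $0$. Restrict it to histories in which the $i$-th long stage ends by time $H$.

No access takes effect during a long stage. Hence, for any input, each block of the output of $\Lambda_i$ is an output of $\mathcal N_s^{\otimes(n+m)}$ for some $s>s_0$. Since $Q(s)=0$, each normalized block has coherent information at most zero.

Take $x=K/2$ and $K\ge8$. Applying Lemma 5(a) to each block gives $\operatorname{Tr}\Delta_i\le\frac34\operatorname{Tr}\Delta_{i-1}$. Let $\mathcal D$ be the rest of the protocol followed by the decoder. By Lemma 5(b),

$$F\le o(1)+(3/4)^L+L\,2^{-K/2}.$$

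Since $K\to\infty$ and $L$ is arbitrary, $F\to0$.

**Part (b).** Choose $\theta<\theta'<s<s_0$, so that $Q(s)>0$. After a blocking stage of length $t$, postpone the next stage by $\eta t$. For small $\eta>0$, the queue remains stable by (3), so the protocol keeps up.

The probability that some request arriving before time $H$ has a blocking stage longer than $\theta'T$ is at most $2\lambda_eHe^{-\mu_b\theta'T}$. This tends to zero, so suppose that there is no such stage.

Consider an interval of length $sT$ in $[0,H]$, and let $u$ be its unblocked time. Every blocking stage that meets the interval, except the last, is followed by its full postponement within the interval. The blocked time is therefore at most $u/\eta+\theta'T$. It follows that

$$u\ge\chi T,\qquad\text{where }\ \chi=\frac{\eta(s-\theta')}{1+\eta}.$$

For $\mu_c\ge\mu_0$, every such interval thus contains at least $J=\lfloor\chi\mu_0T\rfloor-1$ accesses. Apply Lemma 4 with $r=Q(s)/2$. The resulting $m$ and $\gamma$ do not depend on $\mu_0$.

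Choose $\mu_0$ so large that $r\chi\mu_0>\kappa$ and $\gamma\chi\mu_0>\theta\mu_b$, and put $\nu=\chi\mu_0$. For large $T$, the protocol then stores at least $\lceil\kappa T\rceil$ qubits. Its conditional failure probability is at most $(\mu_cH+1)e^{-\gamma J}$, which tends to zero. ∎

## Appendix F: Computing on the Stored Qubits

This appendix relies on a recent preprint and is not used elsewhere in the paper.

Gay and Granha Jeronimo [29, Theorem 1.2] state the following. For every $\eta\in(0,1/2]$ there is $\delta_1>0$ such that every unitary Clifford–Toffoli circuit on $K'$ qubits with $t$ Toffoli gates has an exact encoded simulation, for large $K'$. The simulation uses at most $(1+\eta)K'$ qubits, has depth $O(K'+t)$, and tolerates arbitrary faults on $\delta_1K'$ qubits at the input and in every layer. It assumes encoded inputs, ideal final decoding and free classical computation.

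**Corollary.** *Assume this statement. Suppose that $\kappa<asQ(s)$ and $\nu\ge as$ for some $s$. Then there is $\gamma>0$ such that a node with $\lfloor\nu T\rfloor$ cells and a constant workspace can apply any unitary Clifford–Toffoli circuit with at most $e^{\gamma T}$ gates to $\lceil\kappa T\rceil$ stored qubits, with error probability tending to zero.*

*Proof.* Use one group in the proof of Theorem 1(a). In Lemma 4, replace the outer codewords by the simulation for $K'=\lfloor(1-\eta)kB\rfloor$ logical qubits. It fits in the $kB$ qubits carried by the blocks. Replace each check measurement by one elementary operation of the simulation, with $v$ bounding the number of qubits involved. A round now executes one layer.

A round has at most $kB$ batches, so $D$ becomes $k(z+v)+1$. Take $\delta=\delta_1/8$. The inner error can be made exponentially small in $b$, so we can still ensure $\varepsilon\le\delta/(2eD)$.

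Except with probability $2^{-\delta B}$, a round then has Pauli faults on at most $\delta kB\le\delta_1K'/2$ qubits. The operations of a layer act on disjoint qubits, so each fault can be moved to just before or just after that layer. The fault budget is therefore respected. A union bound over the rounds, with $\gamma$ small, completes the proof. ∎
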